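# A Levenberg-Marquardt method with an order-optimal number of projections

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m$ smooth equations subject to a closed convex set that is accessible only through exact or approximate projections. We present a Levenberg-Marquardt method that converges locally quadratically to a possibly nonisolated solution and reaches accuracy $\varepsilon$ with a total of $O(\sqrt{m\log(1/\varepsilon)})$ exact projections. It requires a Lipschitz continuous Jacobian and the constrained error bound, but no smoothness of the set. Projections of relative accuracy $\gamma$ add a term of order $\log(1/\varepsilon)/\log(1/\gamma)$, provided that $\gamma$ is below a threshold that depends on $m$ and on the conditioning.

For $m\ge2$, more variables than equations, and small $\varepsilon$, no deterministic method improves either term by more than an absolute factor in the worst case, even for linear equations. In this setting the best attainable error after $k$ exact projections is $\exp(-\Theta(k^2/m))$ for large $k$, while for any fixed $\gamma>0$ no deterministic method can guarantee more than linear convergence per projection.

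**Keywords** Constrained equation · Levenberg-Marquardt method · Approximate projection · Error bound · Oracle complexity

## 1 Introduction

This paper is concerned with the problem
$$H(x)=0,\qquad x\in\Omega, \tag{1}$$
for a continuously differentiable map $H:\mathbb R^n\to\mathbb R^m$ with Jacobian $J_H$ and a closed convex set $\Omega\subseteq\mathbb R^n$. We write $X$ for the solution set and fix some $x^*\in X$. Norms are Euclidean, $\mathcal B(x,\delta)$ is a closed ball, and $P_\Omega$ is the orthogonal projector onto $\Omega$.

At an iterate $s$, the constrained Levenberg-Marquardt method of Kanzow, Yamashita, and Fukushima [11] solves
$$\min_{x\in\Omega}\ \|H(s)+J_H(s)(x-s)\|^2+\alpha\|x-s\|^2 \tag{2}$$
with $\alpha=\|H(s)\|^2$. It converges locally quadratically under the following *constrained error bound*; see also [1].

**Condition 1** *For some $\kappa\ge1$ and $\delta>0$,*
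$$\operatorname{dist}[x,X]\le\kappa\|H(x)\|\qquad\text{for all }x\in\Omega\cap\mathcal B(x^*,\delta).$$

Problem (2) can be expensive. The projected Levenberg-Marquardt method of [11] therefore minimizes over $\mathbb R^n$ and then projects onto $\Omega$. Its quadratic convergence, like the superlinear convergence of the variant in [8], rests on an error bound on the whole ball. Such a bound makes the constraint locally redundant.

Behling, Fischer, Herrich, Iusem, and Ye [3] removed this restriction. They combined Condition 1 with an error bound for the unconstrained equation and obtained R-linear convergence, even with approximate projections. The assumptions for R-linear convergence of the projected method were weakened further in [2]. An example in [3] shows that the method studied there is not faster than linear. It remains to ask whether this loss is caused by that method or by the use of projections as such.

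We answer this question by determining how many projections are needed to reach accuracy $\varepsilon$. Let $H$ be scaled so that $\|J_H\|\le1$, and let $\gamma$ be the accuracy of the projector in the sense of [3], with $\gamma=0$ for $P_\Omega$. For $\gamma\le(14m\kappa)^{-8}$ the number is of order
$$\sqrt{m\log(1/\varepsilon)}\;+\;\frac{\log(1/\varepsilon)}{\log(1/\gamma)}, \tag{3}$$
where the second term is read as $0$ if $\gamma=0$. More precisely, we prove the following.

- Under Condition 1 and Lipschitz continuity of $J_H$, a Levenberg-Marquardt method converges locally quadratically and uses at most an absolute multiple of (3) projections in total (Theorem 2). For affine $H$ with a global error bound there is a global result (Theorem 1).
- For $2\le m<n$, $\kappa\ge2$, and small $\varepsilon$, every deterministic method needs an absolute multiple of (3) projections in the worst case (Theorems 3 and 4, Corollary 1).

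Exact projections thus permit an error of $\exp(-\Theta(k^2/m))$ after $k$ projections on every convex set. They do not permit quadratic convergence with a bounded number of projections per step on every convex set. Approximate projections of fixed accuracy permit only linear convergence in the worst case.

Let us compare this with other work. Problem (2) can be solved by projected gradient steps [13], or by applying a cutting plane method [12, 15, 16] to its dual. The standard estimates for these schemes give a number of projections that is at least proportional to $\log(1/\varepsilon)$. Pang [17] stores supporting halfspaces and proves multi-step superlinear convergence for intersections of convex sets under a condition on the normal cones, without an explicit rate. Convergence orders larger than one are known under further structure, such as a Hölder form of semismoothness [6] or smooth boundaries and manifolds [4, 20]. We are not aware of an earlier bound of order $\sqrt{\log(1/\varepsilon)}$ for general convex sets, or of a matching lower bound.

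Our method builds on familiar tools. These are the center of gravity and ellipsoid methods [9, 12, 16], the recovery of primal points from dual cuts [14], and minimization over the convex hull of known points [19]. Arguments in which each step either makes progress or reduces a volume occur in rescaling algorithms [7]. Rates with $k^2$ in the exponent are known for greedy quasi-Newton methods on smooth strongly convex problems [18]. The lower bounds use resisting oracles as in [15].

The new point is that a *single* localization set for normalized multipliers can serve all scales of the residual. A step either shrinks this set by a constant factor or reduces the residual by a factor of order $\eta$, where $\eta$ is the resolution of the set. The first event occurs only $O(m\log(1/\eta))$ times altogether. Balancing the two counts gives the square root in (3).

Section 2 describes the method and Sect. 3 analyzes it. The lower bounds are in Sect. 4, and Sect. 5 discusses the scope of the results.

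## 2 Levenberg-Marquardt algorithm with localized multipliers

The solution of (2) has the form $P_\Omega(s+J_H(s)^\top\lambda)$ with a multiplier $\lambda\in\mathbb R^m$, and so does the projected Levenberg-Marquardt step. We generate points of this type with other multipliers and then solve (2) over their convex hull.

### 2.1 Approximate projections

The following notion is taken from [3], with domain $\mathbb R^n$.

**Definition 1** Let $\gamma\in[0,1)$. We call $\tilde P_\Omega:\mathbb R^n\to\mathbb R^n$ a *$\gamma$-approximate projector* if, for all $x\in\mathbb R^n$ and $z\in\Omega$,
$$\operatorname{dist}[\tilde P_\Omega(x),\Omega]\le\gamma\operatorname{dist}[x,\Omega], \tag{4}$$
$$(x-\tilde P_\Omega(x))^\top(z-\tilde P_\Omega(x))\le0. \tag{5}$$

For $\gamma=0$ this means $\tilde P_\Omega=P_\Omega$. Inequality (5) implies
$$\|\tilde P_\Omega(x)-z\|^2+\|x-\tilde P_\Omega(x)\|^2\le\|x-z\|^2\qquad\text{for all }z\in\Omega. \tag{6}$$
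From (4) and (6) we obtain
$$(1-\gamma)\operatorname{dist}[x,\Omega]\le\|x-\tilde P_\Omega(x)\|\le\operatorname{dist}[x,\Omega]. \tag{7}$$

### 2.2 Localization sets

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. A convex body is a compact convex set with nonempty interior. For a convex body $V\subset\mathbb R^m$ and $w\in\mathbb R^m$, define the width
$$|w|_V:=\max\{(v-v')^\top w\mid v,v'\in V\}.$$

**Lemma 1** *Let $V\subset\mathbb R^m$ be a convex body with centroid $c$, and let $w\neq0$.*

*(i) The halfspace $\{v\mid (v-c)^\top w\ge0\}$ contains between $1/e$ and $1-1/e$ of the volume of $V$.*

*(ii) A slab $\{v\mid a\le v^\top w\le a+t|w|_V\}$ contains at most the fraction $mt$ of the volume of $V$.*

*(iii) $c-V\subseteq m(V-c)$.*

*Proof* Assertion (i) is Grünbaum's theorem [10], and (iii) is the Minkowski-Radon inclusion [5]. For (ii), let $\Sigma$ be the largest $(m-1)$-dimensional volume of a section of $V$ orthogonal to $w$. The slab contains volume at most $\Sigma t|w|_V/\|w\|$. On the other hand, $V$ contains the two cones over that section whose apexes minimize and maximize $v^\top w$. Their total volume is $\Sigma|w|_V/(m\|w\|)$. □

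A localization set $E$ is updated with a cut $G=\{v\mid v^\top w\le b\}$ by one of two rules. Each rule comes with a constant $M$.

**Rule C** ($M:=4m$). Here $E\subseteq\mathbb B$ is a convex body, and $E^+:=E\cap G$.

**Rule E** ($M:=8m^2$). Here $E$ is an ellipsoid. Let $E^+$ be the ellipsoid of least volume containing $E\cap G$. As long as its center $c$ is outside $\mathbb B$, replace $E^+$ by the ellipsoid of least volume containing $E^+\cap\{v\mid (v-c)^\top c\le0\}$.

Rule C gives the optimal dependence on $m$. Rule E loses a factor $\sqrt m$ in the first term of (3), but it consists of explicit rank-one updates [9].

**Lemma 2** *Let $E$ have centroid $c$, and let $E\cap G\cap\mathbb B$ have nonempty interior. Under either rule, $E^+$ contains $E\cap G\cap\mathbb B$, its centroid belongs to $\mathbb B$, and $\operatorname{vol}E^+\le\operatorname{vol}E$. If $w\ne0$ and*
$$b-c^\top w\le\frac{|w|_E}{16m^2}, \tag{8}$$
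*then $\operatorname{vol}E^+\le\exp(-m/M)\operatorname{vol}E$.*

*Proof* For Rule C the first statements are clear. Under (8), Lemma 1 (i) and (ii) bound the volume ratio by $1-1/e+1/16<\exp(-1/4)$.

For Rule E, recall that half of an ellipsoid lies in an ellipsoid whose volume is smaller by the factor $\exp(-1/(2m+2))\le\exp(-1/(4m))$ [9]. The additional cuts remove no point of $\mathbb B$, so there are only finitely many of them. This gives the first statements.

Now let $v_0$ minimize $v^\top w$ on $E$, so that $(c-v_0)^\top w=|w|_E/2$. By (8) and convexity, $E\cap G$ lies in the image of the half $E\cap\{v\mid v^\top w\le c^\top w\}$ under the homothety with center $v_0$ and ratio $1+1/(8m^2)$. Hence the volume ratio is at most $\exp(1/(8m)-1/(4m))=\exp(-m/M)$. □

### 2.3 The algorithm

The inner iteration works with an affine map $\ell:\mathbb R^n\to\mathbb R^m$ whose linear part $A$ satisfies $\|A\|\le1$. It stores points $p^j$, their residuals $w^j=\ell(p^j)$, and upper bounds $d_j$ on their distances to $\Omega$. For weights $\theta$ in the unit simplex, indexed by the stored points, put
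$$p(\theta):=\sum_j\theta_jp^j,\qquad d(\theta):=\sum_j\theta_jd_j,\qquad r(\theta):=\|\ell(p(\theta))\|+d(\theta).$$
Further, let
$$\eta_k:=\max\{\exp(-k/(4M)),\ \sqrt\gamma\}.$$

**Algorithm 1** (inner iteration)

**S1** Take $\ell$, a point $s$, and a number $d_0\ge\operatorname{dist}[s,\Omega]$. Set $p^0:=s$, $E_0:=\mathbb B$, and $k:=0$.

**S2** Let $\theta$ minimize $r(\theta)$ over the weights of $p^0,\dots,p^k$. Set $y^k:=p(\theta)$ and $r_k:=r(\theta)$. Stop if $r_k=0$.

**S3** With the centroid $c^k$ of $E_k$, set
$$p^{k+1}:=\tilde P_\Omega\Big(y^k+\frac{r_k}{\eta_k}A^\top c^k\Big),\qquad w^{k+1}:=\ell(p^{k+1}),\qquad d_{k+1}:=\frac{2\gamma r_k}{\eta_k}.$$

**S4** Set $b_{k+1}:=\eta_k\|w^{k+1}\|+d_{k+1}$. Obtain $E_{k+1}$ from $E_k$ and the cut $\{v\mid v^\top w^{k+1}\le b_{k+1}\}$ by the chosen rule. Increase $k$ by one and return to S2.

Each step calls the projector once, and S2 does not involve $\Omega$. If the algorithm stops, we extend $\{y^k\}$ and $\{r_k\}$ as constant sequences.

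For the outer iteration, define
$$N(h):=\Big\lceil\sqrt{128Mt}+\frac{32t}{\log(1/\gamma)}\Big\rceil\qquad\text{with }t:=\max\{1,\log(1/h)\}.$$

**Algorithm 2** (Levenberg-Marquardt algorithm with localized multipliers)

**S1** Take $x^0\in\mathbb R^n$. Set $\Delta_0:=\|x^0-\tilde P_\Omega(x^0)\|/(1-\gamma)$ and $i:=0$.

**S2** Set $h_i:=\|H(x^i)\|+\Delta_i$. Stop if $h_i=0$.

**S3** Perform $N(h_i)$ steps of Algorithm 1 with $s:=x^i$, $d_0:=\Delta_i$, and $\ell(x):=H(x^i)+J_H(x^i)(x-x^i)$.

**S4** Let $\theta$ minimize $r(\theta)^2+h_i^2\|p(\theta)-x^i\|^2$ over the weights of all points stored in S3. Set $x^{i+1}:=p(\theta)$ and $\Delta_{i+1}:=d(\theta)$. Increase $i$ by one and return to S2.

If $\gamma=0$ and $x^0\in\Omega$, then all $d_j$ and $\Delta_i$ vanish. In that case S4 is problem (2) with $\Omega$ replaced by a polytope contained in $\Omega$. Neither algorithm uses the value of $\kappa$.

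## 3 Convergence analysis

### 3.1 Assumptions

**Assumption 1** Condition 1 holds. On $\mathcal B(x^*,\delta)$, the Jacobian $J_H$ is Lipschitz continuous with constant $L$ and satisfies $\|J_H\|\le1$.

The last requirement is a scaling of $H$, after which $\kappa$ is a condition number.

**Assumption 2** $\tilde P_\Omega$ is a $\gamma$-approximate projector with $\gamma\le\Lambda^{-4}$, where $\Lambda:=(14m\kappa)^2$.

Assumption 2 always holds for the exact projector. We use the abbreviations
$$k_0:=16M\log\Lambda,\qquad \Gamma_k:=\max\Big\{\exp\Big(-\frac{k^2}{128M}\Big),\ \gamma^{k/32}\Big\}.$$

For $y\in\mathcal B(x^*,\delta)$, the point $P_\Omega(y)$ lies in the same ball. Applying Condition 1 at that point, we get from Assumption 1 that
$$\operatorname{dist}[y,X]\le2\kappa\big(\|H(y)\|+\operatorname{dist}[y,\Omega]\big)\qquad\text{for all }y\in\mathcal B(x^*,\delta). \tag{9}$$

### 3.2 The inner iteration

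We first record the invariants of Algorithm 1. Let
$$S_k:=\{v\in\mathbb B\mid v^\top w^j\le b_j\text{ for }j=1,\dots,k\}.$$

**Lemma 3** *The sequence $\{r_k\}$ is nonincreasing. Moreover, for every step that is performed,*
$$c^k\in\mathbb B,\qquad \eta_k\mathbb B\subseteq S_{k+1}\subseteq E_{k+1}, \tag{10}$$
$$\|\ell(y^k)\|+\operatorname{dist}[y^k,\Omega]\le r_k,\qquad \operatorname{dist}[p^{k+1},\Omega]\le d_{k+1}\le2\eta_kr_k, \tag{11}$$
$$\|p^{k+1}-y^k\|\le3r_k/\eta_k. \tag{12}$$

*Proof* The simplex in S2 grows with $k$, which gives monotonicity. Since $\{\eta_k\}$ is nonincreasing and bounded by $1$, (10) follows by induction from Lemma 2.

Suppose that $\operatorname{dist}[p^j,\Omega]\le d_j$ for all $j\le k$. Then the first part of (11) holds by convexity of the distance function. The point $q$ that is projected in S3 satisfies $\|q-y^k\|\le r_k/\eta_k$, so $\operatorname{dist}[q,\Omega]\le2r_k/\eta_k$. Now (4) and $\gamma\le\eta_k^2$ give the second part of (11).

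Finally, (6) with $z=P_\Omega(y^k)$ yields $\|p^{k+1}-y^k\|\le\|q-y^k\|+2\operatorname{dist}[y^k,\Omega]$. This implies (12). □

The next lemma is the core of the analysis. The number $\xi$ will later account for the linearization error.

**Lemma 4** *Let $\xi\ge0$ and $r_k>0$. Suppose that some $z\in\Omega$ satisfies*
$$\|z-y^k\|\le3\kappa r_k\qquad\text{and}\qquad\|\ell(z)\|\le\xi. \tag{13}$$
*Then at least one of the following inequalities holds:*
$$\operatorname{vol}E_{k+1}\le\exp(-m/M)\operatorname{vol}E_k, \tag{14}$$
$$r_{k+1}\le\max\{\Lambda\eta_kr_k,\ 64m^2\xi\}. \tag{15}$$

*Proof* Write $y,r,\eta,c$ for the quantities with index $k$, and $p,w,d,b$ for those with index $k+1$. Put $a:=\|p-z\|$. By (5) and (13),
$$\frac r\eta\,c^\top A(p-z)\ \ge\ (p-y)^\top(p-z)\ \ge\ a^2-3\kappa ra.$$
Since $A(p-z)=w-\ell(z)$, $\|c\|\le1$, and $\|A\|\le1$, we obtain
$$c^\top w\ge\frac\eta r(a^2-3\kappa ra)-\xi\qquad\text{and}\qquad\|w\|\le a+\xi.$$
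Together with $b=\eta\|w\|+d$ and $d\le2\eta r$, this gives
$$b-c^\top w\ \le\ \frac\eta r\big((3\kappa+1)ra-a^2\big)+2\eta r+2\xi\ \le\ 6\kappa^2\eta r+2\xi\ =:\ g.$$
The last inequality uses $(3\kappa+1)ra-a^2\le(3\kappa+1)^2r^2/4\le4\kappa^2r^2$. If $|w|_{E_k}\ge16m^2g$, then $w\ne0$ and (8) holds. In this case Lemma 2 yields (14).

Otherwise, because $0\in S_k\subseteq E_k$,
$$\mu:=-\min_{v\in S_k}v^\top w\ \le\ |w|_{E_k}\ <\ 16m^2g.$$
The point $0$ satisfies the linear constraints of $S_k$ and is interior to $\mathbb B$. Lagrangian duality therefore provides $t_1,\dots,t_k\ge0$ with
$$\Big\|w+\sum_{j=1}^kt_jw^j\Big\|+\sum_{j=1}^kt_jb_j=\mu.$$
Assign the weights $t_j/(1+\sum_lt_l)$ to $p^j$, $j=1,\dots,k$, and the weight $1/(1+\sum_lt_l)$ to $p^{k+1}$. As $d_j\le b_j$, these weights satisfy $r(\theta)\le\mu+d$. Hence
$$r_{k+1}\le16m^2g+2\eta r\le98m^2\kappa^2\eta r+32m^2\xi,$$
and (15) follows. □

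**Proposition 1** *There is a number $R$, depending only on $M$ and $\Lambda$, with the following property. Let Assumption 2 hold and let $\xi\ge0$. Suppose that (13) is solvable in $\Omega$ whenever $y^k\in\mathcal B(s,Rr_0)$ and $r_k>64m^2\xi$. Then, for every integer $N\ge k_0$, there is $k\le N$ with*
$$y^k\in\mathcal B(s,Rr_0)\qquad\text{and}\qquad r_k\le\max\{64m^2\xi,\ \Gamma_Nr_0\}.$$

*Proof* Put $\bar\Gamma_k:=1$ for $k<k_0$, and $\bar\Gamma_k:=\max\{\exp(-k^2/(128M)),\Lambda^{-k/8}\}$ for $k\ge k_0$. In the latter range, Assumption 2 gives $\Gamma_k\le\bar\Gamma_k$. Since $\Lambda^{1/8}>\exp(1/(4M))$, the number
$$R:=3\sum_{k=0}^\infty\exp(k/(4M))\,\bar\Gamma_k$$
is finite.

(a) Let $k\ge k_0$ and $r_k>64m^2\xi$, and suppose that Lemma 4 applies to the steps $0,\dots,k-1$. We show that $r_k\le\Gamma_kr_0$.

By (10), $E_k$ contains $\eta_{k-1}\mathbb B$. So (14) holds for at most $M\log(1/\eta_{k-1})\le(k-1)/4$ of these steps. At least $(k-1)/2$ indices $j$ satisfy $k/2\le j<k$. Thus (15) holds for at least $(k-1)/4\ge k/8$ of them. For such an index,
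$$\eta_j\le\bar\eta:=\max\{\exp(-k/(8M)),\sqrt\gamma\}\le\Lambda^{-2}.$$
Since $r_{j+1}\ge r_k>64m^2\xi$, inequality (15) gives $r_{j+1}\le\Lambda\bar\eta\,r_j\le\bar\eta^{1/2}r_j$. Therefore $r_k\le\bar\eta^{k/16}r_0=\Gamma_kr_0$.

(b) We show by induction that $y^k\in\mathcal B(s,Rr_0)$ as long as $r_0,\dots,r_{k-1}$ exceed $64m^2\xi$. This is clear for $k=0$. If it holds for all smaller indices, then Lemma 4 applies to the steps $0,\dots,k-1$. Part (a) and monotonicity give $r_j\le\bar\Gamma_jr_0$ for $j<k$. Each $y^j$ is a convex combination of $p^0,\dots,p^j$, so (12) implies
$$\max_{j\le k}\|p^j-s\|\le3\sum_{j<k}r_j/\eta_j\le Rr_0.$$
In particular, $y^k\in\mathcal B(s,Rr_0)$.

To conclude, let $k$ be the first index not exceeding $N$ with $r_k\le64m^2\xi$. If there is none, let $k:=N$. The assertion follows from (a) and (b). □

For linear equations no outer iteration is needed.

**Theorem 1** *Let $H$ be affine with $\|J_H\|\le1$, and let $\operatorname{dist}[x,X]\le\kappa\|H(x)\|$ hold on all of $\Omega$. Under Assumption 2, Algorithm 1 with $\ell=H$ and any starting point satisfies*
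$$\operatorname{dist}[y^k,X]\le2\kappa\,\Gamma_k\,r_0\qquad\text{for all }k\ge k_0.$$
*For exact projections and Rule C, we have $\Gamma_k=\exp(-k^2/(512m))$ and $k_0=128m\log(14m\kappa)$.*

*Proof* Inequality (9) now holds on $\mathbb R^n$, so (11) gives $\operatorname{dist}[y^k,X]\le2\kappa r_k$. Thus (13) holds with $\xi=0$ for a point $z\in X$ nearest to $y^k$. Apply Proposition 1 and the monotonicity of $\{r_k\}$. □

### 3.3 Local analysis

**Theorem 2** *Let Assumptions 1 and 2 hold. There are $\epsilon_0>0$ and $C>0$, depending only on $m,\kappa,L,\delta$ and the rule, such that the following holds for Algorithm 2 whenever $x^0\in\mathcal B(x^*,\epsilon_0)$.*

*(i) The iterates stop at, or converge to, some $\hat x\in X$, and*
$$h_{i+1}\le Ch_i^2,\qquad\|x^i-\hat x\|\le Ch_i.$$
*If $\gamma=0$ and $x^0\in\Omega$, the convergence of $\{x^i\}$ is Q-quadratic.*

*(ii) Let $\varepsilon\in(0,1/4]$ and $T:=\log(1/\varepsilon)$. An iterate with $h_i\le\varepsilon$, and hence $\operatorname{dist}[x^i,X]\le2\kappa\varepsilon$, is reached after at most $1+3\log T$ outer iterations and at most*
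$$66\sqrt{MT}+\frac{96\,T}{\log(1/\gamma)}$$
*calls of the projector in total. Here $M=4m$ for Rule C and $M=8m^2$ for Rule E.*

*Proof* With $R$ from Proposition 1, define
$$R_1:=2R+2\kappa,\quad C_0:=\max\{1,64m^2LR_1^2\},\quad C_1:=C_0+R_1,\quad C_2:=C_1+LC_1^2.$$
Choose $\bar h\in(0,1/4]$ so small that
$$\sqrt{128M\log(1/\bar h)}\ge k_0,\qquad C_1\bar h\le\delta/2,\qquad C_2\bar h^{1/2}\le1.$$

Consider an outer iteration with $s:=x^i\in\mathcal B(x^*,\delta/2)$, $\Delta_i\ge\operatorname{dist}[s,\Omega]$, and $0<h:=h_i\le\bar h$. Then $r_0=h$, and (9) gives $\operatorname{dist}[s,X]\le2\kappa h$. Moreover,
$$\|H(x)-\ell(x)\|\le L\|x-s\|^2\qquad\text{for all }x\in\mathcal B(x^*,\delta). \tag{16}$$

We verify the hypothesis of Proposition 1 with $\xi:=LR_1^2h^2$. Let $y^k\in\mathcal B(s,Rh)$ and $r_k>64m^2\xi$, and let $z\in X$ be nearest to $y^k$. Then
$$\|z-s\|\le2\|y^k-s\|+\operatorname{dist}[s,X]\le R_1h.$$
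So both $y^k$ and $z$ lie in $\mathcal B(x^*,\delta)$, and (16) gives $\|\ell(z)\|\le\xi$. From (9), (11), and (16) we get $\|z-y^k\|\le2\kappa(r_k+\xi)\le3\kappa r_k$. Thus (13) holds.

We have $N(h)\ge k_0$ and $\Gamma_{N(h)}\le h$. Proposition 1 therefore yields an inner iterate with $r_k\le C_0h^2$ and $\|y^k-s\|\le Rh$. Its weights are feasible in S4 of Algorithm 2, so the minimal value there is at most $C_1^2h^4$. Consequently,
$$\|\ell(x^{i+1})\|+\Delta_{i+1}\le C_1h^2,\qquad\|x^{i+1}-x^i\|\le C_1h. \tag{17}$$
Also, $\Delta_{i+1}\ge\operatorname{dist}[x^{i+1},\Omega]$ by convexity. Inequalities (16) and (17) give
$$h_{i+1}\le C_2h_i^2\le h_i^{3/2}\le h_i/2. \tag{18}$$

By (7) and $\gamma\le1/2$, we have $\Delta_0\ge\operatorname{dist}[x^0,\Omega]$ and $h_0\le3\epsilon_0$. Choose $\epsilon_0$ with $3\epsilon_0\le\bar h$ and $(1+6C_1)\epsilon_0\le\delta/2$. By induction, all iterates lie in $\mathcal B(x^*,\delta/2)$, and (17) and (18) hold throughout. Hence $\{x^i\}$ has a limit $\hat x$ with $\|x^i-\hat x\|\le2C_1h_i$, and $\hat x\in X$ by (9).

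If $\gamma=0$ and $x^0\in\Omega$, then $h_i=\|H(x^i)\|\le\|x^i-\hat x\|$. So $\|x^{i+1}-\hat x\|\le2C_1C_2\|x^i-\hat x\|^2$. This proves (i).

For (ii), let $0,\dots,I$ be the indices with $h_i>\varepsilon$, if any. By (18), the numbers $t_i:=\log(1/h_i)$ satisfy $1\le t_i\le(2/3)^{I-i}T$. In particular, $I\le3\log T$. Since $Mt_i\ge4$,
$$N(h_i)\le12\sqrt{Mt_i}+32t_i/\log(1/\gamma).$$
Summing the two geometric series and adding the call in S1 gives the stated bound. □

## 4 Sharpness of results

In this section a *deterministic method* knows $H$ completely and may perform arbitrary computations. After $k$ calls of the projector it produces an estimate $\hat x^k$ and the next query point $q^{k+1}$. Both are arbitrary functions of the previous answers.

We work in $\mathbb R\times\mathbb R^m$ with
$$H(u,w):=w.$$
Call a closed convex set $\Omega$ *admissible* if there is $z\in[-1,1]$ with $(z,0)\in\Omega$ and $|u-z|\le\|w\|$ on $\Omega$. Then $X=\{(z,0)\}$, and Condition 1 holds globally with $\kappa=\sqrt2$. Since $H$ is linear, both error bounds of [3] are satisfied. By scaling, the constructions below also apply when the solution is known to lie in an arbitrarily small ball.

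Both constructions hide $z$ in intervals $Z_k:=[z_k-\sigma_k,z_k+\sigma_k]$, where $z_0:=0$, $\sigma_0:=1$, and $0<\sigma_{k+1}\le\sigma_k/40$. They use the same selection step.

Let $\hat u$ be the first component of $\hat x^k$, let $q^{k+1}=(\bar u,\bar w)$, and let a vector $v_{k+1}\in\mathbb R^m$ be given. Choose $z_{k+1}$ with $|z_{k+1}-z_k|\le\sigma_k/2$ and with distance at least $\sigma_k/8$ from each of the three numbers $\hat u$ and $\bar u\pm v_{k+1}^\top\bar w$. This is possible because the excluded set has length at most $3\sigma_k/4$. Then
$$g:=|\bar u-z_{k+1}|-v_{k+1}^\top\bar w\qquad\text{satisfies}\qquad|g|\ge\sigma_k/8. \tag{19}$$
The intervals $Z_k$ are nested and shrink to a point $z$. For all $k\ge0$,
$$\|\hat x^k-(z,0)\|\ge\sigma_k/8-\sigma_{k+1}\ge\sigma_k/10. \tag{20}$$

### 4.1 Exact projections

**Theorem 3** *Let $m\ge2$. For every deterministic method there is an admissible set $\Omega\subset\mathbb R^{m+1}$ such that, with the exact projector $P_\Omega$,*
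$$\operatorname{dist}[\hat x^k,X]\ge\frac1{10}\,(3m)^{-8k}\exp(-3k^2/m)\qquad\text{for all }k\ge0.$$

*Proof* Put
$$\tau:=\frac1{10m},\qquad\varrho_k:=m^{-3}16^{-k/m},\qquad\sigma_{k+1}:=\frac{\varrho_k^2\,\sigma_k}{6000m^2}.$$
Then $\sigma_k=(6000m^8)^{-k}16^{-k(k-1)/m}\ge(3m)^{-8k}\exp(-3k^2/m)$.

We construct convex bodies $\mathbb B=V_0\supseteq V_1\supseteq\cdots$, vectors $v_{k+1}\in V_k$, and sets
$$W_k:=\{(u,w)\mid |u-z_k|\le v_k^\top w+2\sigma_k\},\qquad k\ge1.$$
The answer to the query $q^k$ will be its projection $p^k=(u^k,w^k)$ onto $W_1\cap\dots\cap W_k$. This intersection is nonempty, since it contains $(z_k,0)$. We maintain two properties:
$$\operatorname{vol}V_{j}\ge\tfrac14\operatorname{vol}V_{j-1}\qquad\text{for }1\le j\le k, \tag{21}$$
$$|u^j-z'|\le v^\top w^j\qquad\text{for }1\le j\le k,\ z'\in Z_k,\ v\in V_k. \tag{22}$$
Write $|w|_j:=|w|_{V_j}$. Lemma 1 (ii) and (21) imply
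$$|w|_{j-1}\le4m|w|_j\qquad\text{for all }w\in\mathbb R^m\text{ and }1\le j\le k. \tag{23}$$
Suppose that $k$ queries have been answered, and let $c$ be the centroid of $V_k$.

(a) *There is $f\perp c$ with $\|f\|=\varrho_k$ and $c\pm f\in V_k$.*

The symmetric convex body $K:=(V_k-c)\cap(c-V_k)$ lies in $\mathbb B$. By Lemma 1 (iii) it contains $(V_k-c)/m$. Let $\Pi$ be a hyperplane through $0$ orthogonal to $c$, and let $\varrho$ be the largest norm of a point in $K\cap\Pi$. Denote the volume of the $j$-dimensional unit ball by $\upsilon_j$. By Brunn's theorem [5], no section of $K$ parallel to $\Pi$ is larger than the central one. Hence
$$m^{-m}4^{-k}\upsilon_m\le\operatorname{vol}K\le2\varrho^{m-1}\upsilon_{m-1}.$$
The ball $\mathbb B$ contains a double cone of volume $2\upsilon_{m-1}/m$. Therefore $\varrho^{m-1}\ge m^{-m-1}4^{-k}$, and $m\ge2$ gives $\varrho\ge\varrho_k$.

(b) *The next answer.*

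Let $q^{k+1}=(\bar u,\bar w)$. Choose the sign of $f$ so that $f^\top\bar w\ge0$, and set $v_{k+1}:=c+\tau f$. Choose $z_{k+1}$ by the selection step. This determines $W_{k+1}$ and the answer $p^{k+1}=:(u,w)$. Define
$$V_{k+1}:=\{v\in V_k\mid(v-c)^\top w\ge\tau|w|_k\}.$$
If $w=0$, then $V_{k+1}=V_k$. Otherwise, by Lemma 1, $V_{k+1}$ retains at least the fraction $1/e-1/10>1/4$ of the volume. So (21) persists. Since $2f^\top w\le|w|_k$, we have
$$v^\top w\ge v_{k+1}^\top w+\frac\tau2|w|_k\qquad\text{for all }v\in V_{k+1}. \tag{24}$$

(c) *Property (22) persists.*

Only the new point has to be checked. Let $z'\in Z_{k+1}$. Since $p^{k+1}\in W_{k+1}$, we have $|u-z'|\le v_{k+1}^\top w+3\sigma_{k+1}$. By (24), we are done if $|w|_k\ge6\sigma_{k+1}/\tau$. So assume that
$$|w|_k<\frac{6\sigma_{k+1}}\tau=60m\,\sigma_{k+1}=\frac{\tau\varrho_k^2\sigma_k}{10}. \tag{25}$$

We first show that the older constraints are inactive at $p^{k+1}$. For $1\le j\le k$, (23) and (25) give
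$$|w|_{j-1}\le60m\Big(\frac{4m}{6000m^2}\Big)^{k+1-j}\sigma_j\le\frac{\sigma_j}{25}.$$
As $v_j,v_{k+1}\in V_{j-1}$ and $z_{k+1}\in Z_j$, it follows that
$$|u-z_j|\le v_{k+1}^\top w+2\sigma_{k+1}+\sigma_j\le v_j^\top w+\frac{\sigma_j}{25}+2\sigma_{k+1}+\sigma_j<v_j^\top w+2\sigma_j.$$
Thus $p^{k+1}$ is interior to $W_1,\dots,W_k$. By convexity, it is the projection of $q^{k+1}$ onto $W_{k+1}$ alone.

Now use (19). If $g\le-\sigma_k/8$, then $q^{k+1}\in W_{k+1}$ and $p^{k+1}=q^{k+1}$. In this case
$$|u-z'|\le v_{k+1}^\top w-\sigma_k/8+\sigma_{k+1}\le v_{k+1}^\top w,$$
and (22) follows from (24).

It remains to exclude $g\ge\sigma_k/8$. The optimality conditions for the projection onto $W_{k+1}$ provide $t\ge0$ with
$$w=\bar w+tv_{k+1}\qquad\text{and}\qquad|u-\bar u|\le t.$$
Since $p^{k+1}\in W_{k+1}$ and $\|v_{k+1}\|\le1$, we get $g-2t\le2\sigma_{k+1}$. So $t\ge\sigma_k/20$. Using $f\perp c$ and $f^\top\bar w\ge0$, we obtain
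$$|w|_k\ge2f^\top w\ge2t\tau\varrho_k^2\ge\frac{\tau\varrho_k^2\sigma_k}{10}.$$
This contradicts (25).

(d) *The set $\Omega$.*

Let $\Omega:=\bigcap_{j\ge1}W_j$. It contains $(z,0)$. Every $(u,w)\in\Omega$ satisfies $|u-z_j|\le\|w\|+2\sigma_j$ for all $j$, and therefore $|u-z|\le\|w\|$. So $\Omega$ is admissible.

The answer $p^k$ lies in $W_j$ for $j\le k$ by definition. It lies in $W_j$ for $j>k$ by (22), because $z_j\in Z_{j-1}$ and $v_j\in V_{j-1}$. Thus $p^k\in\Omega\subseteq W_1\cap\dots\cap W_k$, which implies $p^k=P_\Omega(q^k)$. All answers are therefore exact projections onto $\Omega$, and (20) completes the proof. □

The bound in Theorem 3 decays more slowly than $\exp(-\nu^k)$ for every $\nu>1$. So, for $m\ge2$, no deterministic method with a bounded number of projections per iteration has an R-order larger than one on all problems that satisfy Condition 1.

### 4.2 Approximate projections

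**Theorem 4** *Let $m\ge1$ and $\gamma\in(0,1)$. For every deterministic method there are an admissible polyhedral set $\Omega\subset\mathbb R^{m+1}$ and a $\gamma$-approximate projector such that*
$$\operatorname{dist}[\hat x^k,X]\ge\frac1{10}\Big(\frac\gamma{40}\Big)^k\qquad\text{for all }k\ge0.$$

*Proof* Use the selection step with $\sigma_k:=(\gamma/40)^k$ and with every $v_k$ equal to the first unit vector. If $q^{k+1}$ repeats an earlier query, repeat the answer. Otherwise answer with the projection $p$ of $q^{k+1}$ onto
$$W_{k+1}:=\{(u,w)\mid|u-z_{k+1}|\le w_1+\sigma_{k+1}\}.$$
Let $\Omega:=\{(u,w)\mid|u-z|\le w_1\}$, which is admissible. Since $\Omega\subseteq W_{k+1}$, the answer satisfies (5).

To check (4), consider (19). If $g\le-\sigma_k/8$, then $q^{k+1}\in\Omega$ and $p=q^{k+1}$. Otherwise $|\bar u-z|-\bar w_1\ge\sigma_k/10$, so $\operatorname{dist}[q^{k+1},\Omega]\ge\sigma_k/(10\sqrt2)$. Increasing the coordinate $w_1$ of $p$ by $2\sigma_{k+1}$ gives a point of $\Omega$. Hence
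$$\operatorname{dist}[p,\Omega]\le\gamma\sigma_k/20\le\gamma\operatorname{dist}[q^{k+1},\Omega].$$
At points that are never queried, define $\tilde P_\Omega:=P_\Omega$. The assertion follows from (20). □

### 4.3 The number of projections

Fix $m,n,\kappa,\gamma$, and consider all instances of (1) with the following properties:

- $H$ is affine with $\|J_H\|\le1$;
- $\operatorname{dist}[0,X]\le1$, and $\operatorname{dist}[x,X]\le\kappa\|H(x)\|$ on $\Omega$;
- $\Omega$ is given by a $\gamma$-approximate projector.

Let $\mathcal N(\varepsilon)$ be the least $k$ for which some deterministic method achieves $\operatorname{dist}[\hat x^k,X]\le\varepsilon$ on all these instances.

**Corollary 1** *Let $2\le m<n$, $\kappa\ge2$, $0\le\gamma\le(14m\kappa)^{-8}$, and $T:=\log(1/\varepsilon)\ge m\log^2(14m\kappa)$. Then, with absolute constants $c_1,c_2>0$,*
$$c_1\Big(\sqrt{mT}+\frac T{\log(1/\gamma)}\Big)\le\mathcal N(\varepsilon)\le c_2\Big(\sqrt{mT}+\frac T{\log(1/\gamma)}\Big).$$

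*Proof* Run Algorithm 1 with Rule C from $s=0$, with $d_0:=1$. Then $r_0\le2$. Since $4\kappa\le1/\varepsilon$, Theorem 1 gives accuracy $\varepsilon$ as soon as $k\ge k_0$ and $\Gamma_k\le\varepsilon^2$. As $k_0\le128\sqrt{mT}$, the upper bound follows.

For the lower bound, multiply the sets from Theorems 3 and 4 by $\mathbb R^{n-m-1}$, and let the projector act as the identity on the new coordinates. Let $k:=\mathcal N(\varepsilon)$, and note that $\log10\le T/2$. The exact projector is $\gamma$-approximate, so Theorem 3 gives
$$8k\log(3m)+3k^2/m\ge T/2.$$
Since $\log(3m)\le\sqrt{T/m}$, this implies $k\ge\sqrt{mT}/32$. If $\gamma>0$, Theorem 4 gives $k\log(40/\gamma)\ge T/2$. Because $\gamma\le1/40$, we get $k\ge T/(4\log(1/\gamma))$. □

The instances above satisfy Assumption 1. Hence, for $2\le m<n$ and Rule C, the count in Theorem 2 is also optimal up to an absolute factor as $\varepsilon\to0$.

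## 5 Final remarks

The linear rate in [3] has different explanations for exact and for approximate projections. With exact projections it is a property of the algorithm, since the same information allows the error $\exp(-\Theta(k^2/m))$. With approximate projections of fixed accuracy it is a property of Definition 1, by Theorem 4. Formula (3) locates the transition. In the setting of Corollary 1, approximate projections cost only a constant factor over exact ones precisely when $\log(1/\gamma)$ is at least of order $\sqrt{\log(1/\varepsilon)/m}$.

Our results have the following limits.

- They count projections in exact arithmetic. The centroids in Rule C are expensive to compute. Rule E avoids them and needs $O(m\sqrt{\log(1/\varepsilon)})$ exact projections. Both versions also solve convex programs over a simplex. The constants have not been optimized, and we have not tested the method numerically.
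- The upper bounds require Assumption 2. They do not cover coarse projectors, such as a subgradient projector with $\gamma$ close to one.
- The lower bounds concern deterministic methods that see $\Omega$ only through the projector. They do not apply if an explicit description of $\Omega$ is used, and Theorem 3 does not exclude faster convergence on special classes of sets.
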